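# Root-n Limits for Misspecified Semiparametric GMM Processes with a Moving Threshold: A Weak-Norm Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escanciano and Zhu (2012) obtain a root-$n$ Gaussian limit for a possibly misspecified semiparametric GMM estimator, viewed as a process in a nuisance index $\tau$. Their theorem needs a derivative of the moment function, or a substitute for it. With misspecified quantile moments the estimator is known to converge only at the cube-root rate at a given $\tau$. We prove that the same unsmoothed estimator still has a root-$n$ Gaussian limit as a process, in norms that control its averages over boxes. Besides standard GMM regularity, we assume one bounded jump at a smooth threshold that moves with $\tau$, a regular conditional density, and a rank condition if the threshold is nonlinear. The limit contains a Gaussian term that is independent of the limiting empirical process. This term vanishes for vector $\tau$ under a non-parallelism condition. For $\tau$ in an interval we determine exactly when it vanishes, and we show that our range of norms is sharp. In these two cases the threshold may contain a nonparametric estimate from an independent sample.

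**Keywords:** Misspecified GMM; Semiparametric models; Sensitivity analysis; Cube-root asymptotics; Instrumental variable quantile regression.

**JEL classification:** C13, C14, C26

## 1 Introduction

Economic models often identify a parameter only after the researcher has fixed some other quantity, such as a quantile level, a selection probability or the direct effect of an instrument. It is then natural to report the estimate as a function of that quantity. Escanciano and Zhu (2012, EZ hereafter) formalize this practice through the restrictions

$$E[\psi(W,\theta,h_0,\tau)]=0, \tag{1}$$

where $\theta\in\Theta\subset\mathbb R^{d_\theta}$ is of interest, $h_0$ is an unknown function and $\tau\in\mathbb R^{d_\tau}$ is the quantity held fixed.

Let $\mathcal T_0$ be the set of $\tau$ for which (1) has a solution. Elsewhere the model is misspecified, and $\theta_0(\tau)$ denotes the minimizer of the population GMM criterion. Such values of $\tau$ arise when $\mathcal T_0$ is estimated, or when a sensitivity analysis ranges beyond it (Escanciano and Zhu, 2013). The main result of EZ, their Theorem 3.2, states that

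$$Z_n(\tau):=\sqrt n\,(\widehat\theta(\tau)-\theta_0(\tau))$$

converges in the sup-norm to a Gaussian process $L$ on a neighborhood of $\mathcal T_0$.

That theorem requires a function that acts as the $\theta$-derivative of $\psi$ and satisfies a central limit theorem. The requirement is essential. For a fixed $\tau$, Hong and Li (2023) show that misspecified GMM with indicator moments converges at the rate $n^{1/3}$ to a limit of the type found by Kim and Pollard (1990). In overidentified quantile models, therefore, $Z_n(\tau)$ typically diverges at every misspecified $\tau$.

This paper shows that the process $Z_n$ converges nonetheless. We let $\psi$ contain a term $a(X,\tau)1\{Y\le g(X,\theta,\tau)\}$, and we require the threshold $g(X,\theta_0(\tau),\tau)$ to move with $\tau$. We measure $Z_n$ by

$$\sup_R|R|^{-\alpha}\Big|\int_RZ_n\,d\tau\Big|,$$

where $R$ ranges over boxes and $|R|$ is volume. The choice $\alpha=1$ gives the essential sup-norm. Under Assumptions B1 and B2 below we obtain three results.

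1. For every $\alpha<1/2$, $Z_n$ converges to $L+\mathbb G\kappa+N$. The second term is a linear functional of the limiting empirical process $\mathbb G$, with an explicit influence function. The third is Gaussian and independent of $\mathbb G$. For a known function $g$ this holds in every dimension.
2. If the thresholds of two independent observations almost surely have non-parallel gradients in $\tau$, then $N=0$.
3. If $\tau$ ranges over an interval, then $N$ has independent increments, and we give a necessary and sufficient condition for a linear combination of it to vanish. Unless the jump is degenerate, convergence fails for every $\alpha\ge1/2$.

In the last two cases $g$ may be estimated on an independent sample. When there is no jump we recover the sup-norm conclusion of EZ. The estimator and the estimand are theirs throughout.

The closest earlier results are those of EZ, who build on Chen, Linton and Van Keilegom (2003), and of Hong and Li (2023). Hall and Inoue (2003) treat smooth misspecified GMM, and Kang, Lee and Song (2025) study the nonsmooth case by simulation. To our knowledge this literature contains no process limit for misspecified GMM in the cube-root regime.

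The idea that integrating a cube-root process restores normality goes back to work on the $L_1$ error of the Grenander estimator; see Groeneboom, Hooghiemstra and Lopuhaä (1999). Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019) average cube-root estimators over subsamples and identify the bias as the main obstacle. It is an obstacle here too. Our proofs also use an envelope argument of the kind in Pimentel (2014), the inequality of Finner (1992), the Hermite expansion method of Breuer and Major (1983), and de-Poissonization in the spirit of Beirlant and Mason (1995).

Section 2 gives examples and Section 3 states the results. Section 4 checks the assumptions in the examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Motivational Examples

**Example 1 (Instrumental Variable Quantile Regression)** Let $X=(D,Z)$ collect regressors and instruments. Following Chernozhukov and Hansen (2006), take

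$$\psi=Z\,(1\{Y\le D'\theta\}-\tau).$$

With more instruments than regressors, an invalid instrument or a nonlinear quantile function generally makes (1) fail. Averages of $\theta_0(\tau)$ over intervals are trimmed averages of the pseudo-true quantile effects.

**Example 2 (Sensitivity to an Exclusion Restriction)** If an instrument $Z^*$ may affect $Y$ directly, take

$$\psi=Z\,(1\{Y\le D'\theta+\tau_2Z^*\}-\tau_1).$$

The index is now two-dimensional. The model is typically misspecified at all but one value of $\tau_2$.

**Example 3 (Generated Regressor)** Replace $D'\theta$ in Example 1 by a smooth function $\gamma(X,\theta,h_0(X))$, where $h_0$ is a nonparametric control function. The first step then enters the indicator, and the threshold can be nonlinear in $\theta$.

## 3 Inference

The data $W_i=(Y_i,X_i)$, $i\le n$, are i.i.d. random vectors with law $P$, and $Y_i$ is scalar. Write $E_n$ for the sample mean, $\mathbb G_n=\sqrt n(E_n-P)$, and $\mathbb G$ for the $P$-Brownian bridge. The index ranges over a compact set $\mathcal S\subset[0,1]^{d_\tau}$, for instance a rescaled neighborhood of $\mathcal T_0$. All functions of $\tau$ are assumed measurable. Other measurability questions are handled with outer probability, as in van der Vaart and Wellner (1996, VW hereafter).

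For a fixed positive definite $\Xi$ let $\|v\|^2=v'\Xi v$, and put

$$M(\theta,\tau):=E\psi(W,\theta,h_0,\tau),\qquad \widehat M_n(\theta,\tau):=E_n\psi(W,\theta,\widehat h,\tau).$$

Let $M(\tau)$ and $V_\theta(\tau)$ be the value and Jacobian of $M(\cdot,\tau)$ at $\theta_0(\tau)$. Let $A(\tau)$ be the Hessian of $\frac12\|M(\cdot,\tau)\|^2$ there.

The *jump part* of the moment function is

$$j_n(w,\theta,\tau):=a_n(x,\tau)\,1\{y\le g_n(x,\theta,\tau)\}.$$

Either $(a_n,g_n)=(a,g)$ is fixed, or it is an estimate of $(a,g)$ from an independent auxiliary sample. All other estimation error is collected in

$$\Gamma_n(\theta,\tau):=\sqrt n\,(\widehat M_n-M)(\theta,\tau)-\mathbb G_nj_n(\cdot,\theta,\tau).$$

A first step that enters only through $\Gamma_n$ may use the main sample.

### 3.1 Uniform Results

**Assumption B1:** Uniformly in $\tau\in\mathcal S$:

(i) $\theta_0(\tau)$ minimizes $\|M(\cdot,\tau)\|$, and a ball of fixed radius $r_0$ around it lies in $\Theta$. On this ball $M(\cdot,\tau)$ and its first two derivatives are bounded, and the second derivative is continuous at $\theta_0(\tau)$. The eigenvalues of $A(\tau)$ are bounded away from zero.

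(ii) $\widehat\theta(\tau)-\theta_0(\tau)=o_P(1)$ and $\|\widehat M_n(\widehat\theta(\tau),\tau)\|^2\le\inf_\Theta\|\widehat M_n(\cdot,\tau)\|^2+o_P(n^{-1})$.

(iii) There are random matrices $\dot\Gamma_n(\tau)$ such that, for every $\delta_n\to0$ and uniformly in $|v|\le\delta_n$,

$$\rho_n(v,\tau):=\Gamma_n(\theta_0+v,\tau)-\Gamma_n(\theta_0,\tau)-\dot\Gamma_n(\tau)v=o_P(\sqrt n|v|^2+n^{-1/2}).$$

(iv) With $S_n(\tau):=\sqrt n(\widehat M_n-M)(\theta_0(\tau),\tau)$,

$$(S_n(\tau),\dot\Gamma_n(\tau))=\mathbb G_ns_\tau+U_n(\tau)+o_P(1),$$

where $\{s_\tau\}$ is Donsker. The process $U_n$ depends only on the auxiliary sample, is zero if there is none, and converges in $\ell^\infty(\mathcal S)$ to a tight centered Gaussian process $U$.

If $\psi$ is differentiable, take $j_n=0$. Then (iii) is the integrated form of the derivative expansion in the proof of EZ, and (iv) corresponds to their A2(vi)–(vii). By (iv),

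$$L_n:=-A^{-1}\{V_\theta'\Xi S_n+\dot\Gamma_n'\Xi M\}\rightsquigarrow L\quad\text{in }\ell^\infty(\mathcal S).$$

In the differentiable case without an auxiliary sample, $L$ is the limit found by EZ.

The jump part is described by its location, slope and weight in the criterion:

$$q(x,\tau):=g(x,\theta_0(\tau),\tau),\quad D(x,\tau):=\nabla_\theta g(x,\theta_0(\tau),\tau),\quad m(x,\tau):=M(\tau)'\Xi a(x,\tau).$$

**Assumption B2:** For some open $\mathcal U\supset\mathcal S$ and $c>0$, with all bounds uniform in $x$ and $\tau$:

(i) Smoothness: $\theta_0$ extends to $\mathcal U$ with a bounded Lipschitz derivative. The function $a$ is bounded and Lipschitz in $\tau$. The function $g$ has a bounded Lipschitz gradient in $(\theta,\tau)$ on $\{\tau\in\mathcal U,\ |\theta-\theta_0(\tau)|<r_0\}$. With probability tending to one $(a_n,g_n)$ obeys the same bounds, and it converges uniformly to $(a,g)$ in probability.

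(ii) Density: $Y$ has a conditional density $f(y|x)$. Within distance $r_0$ of $q(x,\mathcal U)$ it is bounded, bounded away from zero and Lipschitz in $y$.

(iii) Moving threshold: $|\nabla_\tau q(x,\tau)|\ge c$ on $\mathcal U$.

(iv) Rank: either $g$ and $g_n$ are affine in $\theta$, or they depend on $\theta$ only through a subvector $\theta_{(1)}$ (possibly all of $\theta$) and

$$E[m(X,\tau)^2\,|D(X,\tau)'v|]\ge c\,|M(\tau)|^2|v_{(1)}|\quad\text{for all }v\text{ and }\tau\in\mathcal S.$$

(v) Remainders: the second derivative in B1(i) is Lipschitz. Uniformly in $\tau\in\mathcal S$ and $|v|,|\tilde v|\le2n^{-3/10}$,

$$\rho_n(v,\tau)-\rho_n(\tilde v,\tau)=o_P(|v-\tilde v|+n^{-1/2}).$$

In Example 1, condition (iii) says that the pseudo-true quantile curves do not cross. Some condition of this kind is needed, since averaging achieves nothing when $\psi$ is free of $\tau$. The misspecification $M(\tau)$ need not be small, and it may vanish on part of $\mathcal S$.

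**Theorem 3.1** *Let B1 hold, and suppose that either $j_n=0$ or B2 holds. Put $\mathcal S_0=\mathcal S$ in the first case and $\mathcal S_0=\mathcal S\cap\mathcal T_0$ in the second. Then*

$$\sup_{\mathcal S}|\widehat\theta-\theta_0|=O_P\big((\log n/n)^{1/3}\big),\qquad\sup_{\mathcal S_0}|Z_n-L_n|=o_P(1).$$

This preliminary result uses standard arguments. It contains the conclusion of EZ for differentiable moments, and it shows that the jump matters only outside $\mathcal T_0$.

### 3.2 Weak Convergence

For $0<\alpha\le1$, let $\mathbb B_\alpha$ be the space of additive $\mathbb R^{d_\theta}$-valued functions $\omega$ of boxes $R\subset[0,1]^{d_\tau}$ with

$$\|\omega\|_\alpha:=\sup_R|R|^{-\alpha}|\omega[R]|<\infty.$$

A function on $\mathcal S$ is identified with $\omega[R]=\int_{R\cap\mathcal S}\omega\,d\tau$. Define

$$\kappa_R(w):=-\int_{\{\tau\in R\cap\mathcal S:\ q(x,\tau)=y\}}\frac{m(x,\tau)A(\tau)^{-1}D(x,\tau)}{|\nabla_\tau q(x,\tau)|}\,\sigma(d\tau),$$

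where $\sigma$ is surface measure, or counting measure if $d_\tau=1$. Let $\tilde X$ be an independent copy of $X$. We consider three cases.

(C1) The threshold function is known: $g_n=g$.

(C2) $d_\tau=1$ and $\mathcal S$ is an interval.

(C3) For almost every $\tau\in\mathcal U$, $\nabla_\tau q(X,\tau)$ and $\nabla_\tau q(\tilde X,\tau)$ are almost surely not parallel.

**Theorem 3.2** *Let B1, B2 and at least one of (C1)–(C3) hold. Then for every $\alpha\in(0,1/2)$,*

$$Z_n\rightsquigarrow Z_\infty\ \text{ in }\mathbb B_\alpha,\qquad Z_\infty[R]=L[R]+\mathbb G\kappa_R+N[R],$$

*where $N$ is a centered Gaussian process independent of $(\mathbb G,U)$. The convergence is joint with that of $L_n$ and of $\mathbb G_n\varphi$ for finitely many $\varphi\in L_2(P)$. Under (C3), $N=0$ and, for each $R$,*

$$Z_n[R]=L_n[R]+\mathbb G_n\kappa_R+o_P(1).$$

**Remark 3.1** *Suppose one differentiates the indicator formally, inserts the resulting Dirac function into the formula of EZ, and integrates over $R$. The result is $L[R]+\mathbb G\kappa_R$, which misses $N$. When $N[R]\ne0$, the independence in Theorem 3.2 implies that $Z_n[R]$ has no asymptotically linear representation.*

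### 3.3 The Scalar Case

Assume (C2), and write $\dot q=\partial q/\partial\tau$ and $f_\tau(x)=f(q(x,\tau)|x)$. Let $\mathbb W$ be Gaussian white noise in $(s,x)$ with control measure $ds\,P_X(dx)$. For $t\in\mathbb R$ define

$$\zeta_\tau(t):=\arg\min_z\Big\{\tfrac12z'Az+\mathbb W\big[m\,\big(1\{s\le f_\tau\cdot(t\dot q+D'z)\}-1\{s\le0\}\big)\big]\Big\}.$$

Let $\zeta^\perp_\tau(t)$ be the residual from its $L_2$ projection on linear functionals of $\mathbb W$, and put

$$\Sigma(\tau):=\int_{\mathbb R}E[\zeta^\perp_\tau(0)\zeta^\perp_\tau(t)']\,dt.$$

A tilde on $m$, $D$ or $\dot q$ denotes evaluation at $\tilde X$.

**Theorem 3.3** *Let B1, B2 and (C2) hold.*

*(a) $N$ has independent increments, and $Var(N[R])=\int_{R\cap\mathcal S}\Sigma(\tau)\,d\tau$.*

*(b) For $v\in\mathbb R^{d_\theta}$, $v'\Sigma(\tau)v=0$ if and only if*

$$m\,\tilde m\,(D'A^{-1}\tilde D)\;v'A^{-1}\big(D/\dot q-\tilde D/\tilde{\dot q}\big)=0\quad\text{a.s.} \tag{2}$$

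*(c) If $P(mD\ne0)>0$ on a subset of $\mathcal S$ of positive measure, then $\|Z_n\|_\alpha\to\infty$ in probability for every $\alpha\in[1/2,1]$.*

### 3.4 Inference on Averages

Suppose that there is no auxiliary sample and that the estimator is symmetric in the observations. Let $n_0\to\infty$ with $n_0/n\to0$. For each subset $I$ of $n_0$ observations, recompute both steps to obtain $\widehat\theta_I$. Let $\widehat c$ be the $1-p$ quantile of the values $\sqrt{n_0}\|\widehat\theta_I-\widehat\theta\|_\alpha$.

**Corollary 3.1** *In this setting, let the conditions of Theorem 3.2 hold, and let $\|Z_\infty\|_\alpha$ have a continuous distribution function. Then*

$$\Pr\big(|\widehat\theta[R]-\theta_0[R]|\le|R|^\alpha\,\widehat c/\sqrt n\ \text{ for all boxes }R\big)\to1-p.$$

These simultaneous regions have root-$n$ width. They require no estimate of $f$ or $\Sigma$, and no knowledge of where the model is misspecified.

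## 4 The Quantile Examples Revisited

In Examples 1 and 2, $a=Z$ and $\Gamma_n$ does not depend on $\theta$. Hence $\dot\Gamma_n=0$ and $\rho_n=0$. The following design satisfies all the remaining conditions.

Let $Y=D'\beta+\epsilon Z^*+\upsilon$, where $X$ is bounded and $\upsilon$ is uniform on $(0,1)$ and independent of $X$. Suppose that the first component of $D$ is one, that the others have a joint density, and that $V_\theta=E[ZD']$ has full column rank. Put

$$\beta^*=(V_\theta'\Xi V_\theta)^{-1}V_\theta'\Xi E[ZZ^*],\qquad Z^\circ=Z^*-D'\beta^*,$$

and assume $E[ZZ^\circ]\ne0$. Take $\tau_1\in[1/4,3/4]$, $\tau_2\in[0,2\epsilon]$ and $\Theta=\beta+[1/8,7/8]\times[-r,r]^{d_\theta-1}$, with $r$ and then $\epsilon$ small.

The function $M$ is then affine, so uniform consistency follows from Theorem 3.1 of EZ. With $\iota_i$ the $i$th unit vector,

$$\theta_0(\tau)=\beta+\tau_1\iota_1-(\tau_2-\epsilon)\beta^*,\qquad M(\tau)=(\tau_2-\epsilon)E[ZZ^\circ],\qquad\nabla_\tau q=(1,Z^\circ)'.$$

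Thus B1 and B2 hold. In Example 2, (C3) holds when $Z^\circ$ has no atoms, and then $N=0$. Example 1 is the section $\tau_2=0$. There $\dot q=1$, and (2) holds exactly when $v$ is proportional to $A\iota_1$. So $\Sigma(\tau)$ has rank $d_\theta-1$ at every quantile level.

For Example 3, suppose that $Z$ is bounded, $\gamma$ has bounded derivatives of orders one to three in $(\theta,h)$, and $f$ has a bounded Lipschitz derivative. Let $\widehat h$ come from the auxiliary sample and satisfy $\|\widehat h-h_0\|_\infty=o_P(n^{-1/4})$. The second $\theta$-derivative of $\Gamma_n$ is then $o_P(n^{1/4})$, which gives both conditions on $\rho_n$. Condition B1(iv) follows from the first-step expansions A2(iv) and A2(vii) of EZ, applied to an auxiliary sample of size proportional to $n$. The other conditions must be checked in each application.

## 5 Conclusions

A jump in a misspecified moment function destroys the sup-norm limit theory of the GMM process. If the threshold moves with the index, a root-$n$ Gaussian limit survives in weaker norms. For a scalar index we have found the exact range of these norms, and the exact condition under which the limit has no additional noise.

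Our results concern a fixed distribution and a single indicator with bounded weights. We have not treated thresholds with critical points in $\tau$, or a same-sample nonparametric estimate inside the indicator.

## 6 Appendix: Mathematical Proofs

Constants $C$ and $c$ do not depend on $n$, $\tau$ or $x$, and $n$ is taken large. We often suppress $\tau$. Put

$$\Delta_n(v):=\mathbb G_n[j_n(\cdot,\theta_0+v,\tau)-j_n(\cdot,\theta_0,\tau)],\qquad Q_n(v):=\tfrac12\|\widehat M_n(\theta_0+v,\tau)\|^2.$$

Under B2, each component of $j_n$ has polynomial bracketing numbers in $(v,\tau)$, uniformly in $n$. Its increments in $v$ have variance $O(|v-\tilde v|)$. Hence, uniformly in $\tau$ and $|v|,|\tilde v|\le\delta_n\to0$,

$$\Delta_n(v)=o_P(1),\qquad\Delta_n(v)-\Delta_n(\tilde v)=O_P\big(\sqrt{|v-\tilde v|\log n}+n^{-1/2}\log n\big). \tag{3}$$

The first bound follows from VW, Lemma 3.4.2. The second follows from Bernstein's inequality and a union bound over pairs of brackets of $L_1$ width $1/n$.

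**Lemma A1:** Under the conditions of Theorem 3.1, uniformly in $\tau$ and $|v|\le\delta_n$,

$$Q_n(v)-Q_n(0)=\tfrac12v'Av-n^{-1/2}v'AL_n+n^{-1/2}M'\Xi\Delta_n(v)+r_n(v),$$

with $r_n(v)=o_P(|v|^2+n^{-1})$. Under B2, uniformly in $\tau$ and $|v|,|\tilde v|\le2n^{-3/10}$,

$$r_n(v)-r_n(\tilde v)=o_P(n^{-1/2}|v-\tilde v|+n^{-1}). \tag{4}$$

**Proof:** Let $M_v=M(\theta_0+v,\tau)$, and set

$$T_n=\Delta_n+\dot\Gamma_nv+\rho_n,\qquad\bar T_n=M_v-M+n^{-1/2}(S_n+T_n/2).$$

Expanding the square gives

$$r_n=\tfrac12\{\|M_v\|^2-\|M\|^2-v'Av\}+n^{-1/2}\{(M_v-M-V_\theta v)'\Xi S_n+M'\Xi\rho_n+\bar T_n'\Xi T_n\}.$$

We have $V_\theta'\Xi M=0$, $\bar T_n=O_P(|v|+n^{-1/2})$ and $n^{-1/2}T_n=o_P(|v|+n^{-1/2})$. Together with B1, these give the first claim.

For (4), put $d_n=|v-\tilde v|+n^{-1/2}$. The first two terms of $r_n$ have gradients $O_P(n^{-3/5})$, and B2(v) covers the third. In the last term, $T_n$ is $o_P(1)$ and has increments $O_P(n^{1/4}\sqrt{\log n}\,d_n)$ by (3). Also $\bar T_n$ is $O_P(n^{-3/10})$ and has increments $O_P(d_n)$. Their product therefore has increments $o_P(d_n)$. ■

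PROOF OF THEOREM 3.1: Let $\widehat v=\widehat\theta-\theta_0$. Comparing $\widehat v$ with $0$ in Lemma A1 and using (3),

$$c|\widehat v|^2\le O_P(1)\{n^{-1/2}|\widehat v|+(|\widehat v|\log n/n)^{1/2}+\log n/n\}.$$

This gives the rate. On $\mathcal S_0$ the term $M'\Xi\Delta_n$ is absent, so $\widehat v=O_P(n^{-1/2})$ uniformly. Comparing $\widehat v$ with $n^{-1/2}L_n$ then gives $(Z_n-L_n)'A(Z_n-L_n)=o_P(1)$. ■

**The local problem.** From now on B1 and B2 hold. In Lemmas A2–A7, and in the first two steps of the proof of Theorem 3.2, we treat $(a_n,g_n)$ as a deterministic sequence. The limits obtained do not depend on that sequence. By a subsequence argument they hold unconditionally, and they are independent of the limit of $U_n$.

Set

$$\varepsilon=n^{-1/3},\qquad\eta=n^{-1/6},\qquad K_n=\lceil n^{1/30}\rceil.$$

Let $F$ be the conditional distribution function of $Y$. The variable $u=F(y|x)$ is uniform and independent of $X$. Define

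$$\pi=F(q|x),\qquad\pi_n=F(g_n(x,\theta_0,\tau)|x),\qquad e=f(q|x)D,$$

$$G(x,z)=\varepsilon^{-1}\{F(g_n(x,\theta_0+\varepsilon z,\tau)|x)-\pi_n\}.$$

Shrink $\mathcal U$ so that it is bounded, B2(i)–(iii) hold near its closure, and it is an interval under (C2). Uniform convergence of functions with uniformly Lipschitz gradients implies convergence of the gradients. Hence $\nabla_\tau\pi_n\to\nabla_\tau\pi$, and $\nabla_zG\to e$ uniformly on $|z|\le3K_n$. Moreover, $\nabla_zG$ is $C\varepsilon$-Lipschitz.

Cover $\mathcal U$ by a fixed number of small cubes. On each cube, some partial derivative of $\pi_n(x,\cdot)$ is bounded away from zero. This gives

$$\operatorname{Leb}\{\tau\in\mathcal U:|\pi_n(x,\tau)-u|\le r\}\le Cr. \tag{5}$$

The same bound holds for $\pi$, and on a small enlargement of $\mathcal U$.

For a point configuration $\Pi$, put $\mathbb G_n^\Pi=n^{-1/2}(\Pi-nP)$ and

$$\mathbb W_{n,\tau}\phi:=\varepsilon\int\phi\big((u-\pi_n(x,\tau))/\varepsilon,\,x\big)\,d(\Pi-nP).$$

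With $m_n=M'\Xi a_n$, define

$$B_n(z):=\mathbb W_{n,\tau}[m_n(1\{s\le G(x,z)\}-1\{s\le0\})],\qquad\Lambda^b(z):=\tfrac12(z-b)'A(z-b)+B_n(z).$$

If $\Pi$ is the sample, then $B_n(z)=\varepsilon^{-2}n^{-1/2}M'\Xi\Delta_n(\varepsilon z)$. Until stated otherwise, $\Pi$ is instead Poisson with intensity $nP$.

A *minimizer* will mean a limit of a minimizing sequence. Let $\xi_n^K(\tau,b)$ be the lexicographically smallest minimizer of $\Lambda^b$ on $|z|\le K$, and let $\xi_n=\xi_n^{K_n}$. Both are set to zero off $\mathcal S$.

We need bounds for a slightly larger class of fields. A *threshold field* is a process on $|z|\le2K_n$ of the form

$$B(z)=\varepsilon(\Pi-\lambda)\gamma_z,\qquad\gamma_z(s,x)=m(x)(1\{s\le G(x,z)\}-1\{s\le0\}).$$

Here $\Pi$ is Poisson with intensity $\lambda=\varepsilon^{-2}ds\,\nu(dx)$, and $\nu$ has mass at most two. We require $|m|\le\mu\le C$, $G(x,0)=0$, and that $G(x,\cdot)$ be $C$-Lipschitz. The field $B_n$ has this form with $\mu=C|M(\tau)|$.

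**Lemma A2:** For a threshold field and $p\ge2$, the oscillation of $B$ on a ball of radius $r$ has $L_p$ norm at most $C_p\mu(\sqrt r+\varepsilon)$. The variable $B^*:=\sup_z|B(z)|/(1+|z|)$ has $L_p$ norm at most $C_p\mu$. If $|b|\le2$, every minimizer of $\frac12(z-b)'A(z-b)+B(z)$ on a set containing $0$ has norm at most $C(1+B^*)$.

**Proof:** On a ball centered at $z_0$, the functions $\gamma_z-\gamma_{z_0}$ vanish unless $|s-G(x,z_0)|\le Cr$. The number of points in this set is Poisson with mean at most $Cr\varepsilon^{-2}$. Given that number, the points are i.i.d., and the class has at most $Ct^{-2d_\theta}$ brackets of $L_2$ size $t\mu$ for $t\le1$.

Theorems 2.14.2 and 2.14.5 of VW bound all moments of the corresponding empirical process by $C_p\mu$. Together with the moments of the Poisson count, this gives the first claim. Summing over dyadic shells gives the second. Comparison with $z=0$ gives the third. ■

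Let $B_\tau(z)=\mathbb W[m(1\{s\le e'z\}-1\{s\le0\})]$. Its increments have variance at most $C|z-\tilde z|$, so Dudley's entropy bound gives the same conclusions for it on all of $\mathbb R^{d_\theta}$. Let $\zeta_\tau$ minimize $\frac12z'Az+B_\tau(z)$, and let $\zeta^K_\tau$ be the lexicographically smallest minimizer on $|z|\le K$. For every $p$, uniformly in $\tau$, $|b|\le2$ and $K\le K_n$,

$$E|\xi_n-\xi_n^K|^2\le C_pK^{-p},\qquad E|\zeta_\tau-\zeta_\tau^K|^2\le C_pK^{-p}. \tag{6}$$

**Lemma A3:** For any positive definite $A$ and any $b$, the minimizer of $\frac12(z-b)'A(z-b)+B_\tau(z)$ is almost surely unique and has mean $b$. For fixed $\tau\in\mathcal S$ and $b_n\to0$,

$$(\xi_n(\tau,b_n),\mathbb W_{n,\tau}\phi)\rightsquigarrow(\zeta_\tau,\mathbb W\phi)$$

for any finite vector $\phi$ of bounded functions with bounded support in $s$.

**Proof:** The field $B_\tau$ is centered and has stationary increments. Its expected minimum $\Phi(b)$ is therefore constant in $b$. Any measurable minimizer $\zeta$ at $b$ satisfies

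$$\Phi(\tilde b)\le\Phi(b)-(\tilde b-b)'A(E\zeta-b)+\tfrac12(\tilde b-b)'A(\tilde b-b) \tag{7}$$

for all $\tilde b$. Hence $E\zeta=b$. The minimizers with the largest and smallest $i$th coordinates thus have equal means, which proves uniqueness.

The finite-dimensional laws of $(B_n,\mathbb W_{n,\tau}\phi)$ converge, because the covariances converge and the jumps are $O(\varepsilon)$. Lemma A2 with $p>2d_\theta$ and a union bound give asymptotic equicontinuity on compact sets. The argmax theorem (VW, Theorem 3.2.2) completes the proof. ■

**Lemma A4:** Uniformly in $\tau\in\mathcal S$ and $|b|\le1$, we have $|E\xi_n(\tau,b)-b|\le C\varepsilon\log n$.

**Proof:** The case $M(\tau)=0$ is trivial, so let $\mu>0$.

(1) *A derivative formula.* For a threshold field, put $\Lambda(z)=\frac12z'Az+B(z)$ on $|z|\le K_n$. Let $\underline\Lambda$ be its infimum, $\xi$ a minimizer, $\mathcal N_r=\{\Lambda<\underline\Lambda+r\}$ and $\Psi(\nu)=E\underline\Lambda$. Only a region of finite intensity matters.

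Let $\mathsf D_w\underline\Lambda$ be the change in $\underline\Lambda$ when a point $w=(s,x)$ is added with the compensator held fixed. Along a linear path $\nu_t$, the function $\Psi(\nu_t)$ is Lipschitz, and for almost every $t$,

$$\frac d{dt}\Psi(\nu_t)=\int E[\mathsf D_w\underline\Lambda-\varepsilon\gamma_\xi(w)]\,\dot\lambda(dw).$$

The first term comes from differentiating the Poisson series; see Last and Penrose (2018, Chapter 19). The second is a supergradient of $\underline\Lambda$, which is concave in the compensator. Together they bound increments of either sign from above to first order, so they equal the derivative wherever it exists.

Suppose $m(x)>0$. Then $\varepsilon\gamma_\xi(w)-\mathsf D_w\underline\Lambda$ is zero for $s>G(x,\xi)$. For $s<G(x,\xi)$ it equals

$$\Big(\varepsilon m-\inf_{z:\,G(x,z)<s}(\Lambda(z)-\underline\Lambda)\Big)_+=\int_0^{\varepsilon m}1\Big\{\inf_{\mathcal N_r}G(x,\cdot)<s\Big\}\,dr.$$

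The case $m(x)<0$ is symmetric. Integrating over $s$ gives

$$\frac d{dt}\Psi(\nu_t)=-\int\chi_t\,d\dot\nu,\qquad\chi_t(x):=\varepsilon^{-2}E\int_0^{\varepsilon|m|}\sup_{z\in\mathcal N_r}\operatorname{sgn}(m)\{G(x,\xi)-G(x,z)\}\,dr\ \ge0. \tag{8}$$

Mecke's formula (Last and Penrose, 2018, Theorem 4.1) states that

$$\int E\,\mathsf D_w\underline\Lambda\,\lambda(dw)=E\sum_{w\in\Pi}\{\underline\Lambda(\Pi)-\underline\Lambda(\Pi-\delta_w)\}.$$

Along a minimizing sequence $z_k\to\xi$, we have $\underline\Lambda(\Pi-\delta_w)\le\Lambda(z_k)-\varepsilon\gamma_{z_k}(w)$. The sum is therefore at least

$$\lim_k\varepsilon\Pi\gamma_{z_k}=\underline\Lambda-\tfrac12\xi'A\xi+\varepsilon\lambda\gamma_\xi.$$

By Lemma A2,

$$\int\chi_t\,d\nu_t\le E[\tfrac12\xi'A\xi-\underline\Lambda]\le E[B^*(1+|\xi|)]\le C\mu. \tag{9}$$

(2) *Near-minimizers are close together.* Suppose that $\nu$ is a probability measure and that

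$$\int m^2|G(x,z)-G(x,\tilde z)|\,d\nu\ge c\mu^2|z_{(1)}-\tilde z_{(1)}|. \tag{10}$$

Let $r^*=\sup\{|z_{(1)}-\xi_{(1)}|:z\in\mathcal N_{\varepsilon\mu}\}$. For $t\ge\varepsilon$, put $p=64\varepsilon^2/(ct)\le1$. Add to $B$ an independent field $\tilde B$ with mark measure $p\nu$. By (8) and (9), the expected infimum falls by at most $Cp\mu$.

On the event $\{r^*>t\}$, choose $z\in\mathcal N_{\varepsilon\mu}$ with $|z_{(1)}-\xi_{(1)}|>t$. The field $\tilde B$ is almost surely continuous at $\xi$, so the new infimum is at most

$$\underline\Lambda+\tilde B(\xi)-1\{r^*>t\}\,(\tilde B(\xi)-\tilde B(z)-\varepsilon\mu)_+.$$

Given $B$, the increment $\tilde B(\xi)-\tilde B(z)$ is centered with standard deviation $\varsigma\ge8\varepsilon\mu$. Its fourth moment is at most $3\varsigma^4+\varepsilon^2\mu^2\varsigma^2\le4\varsigma^4$. By Hölder's inequality its positive part has mean at least $\varsigma/4\ge2\varepsilon\mu$.

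It follows that $\varepsilon\mu\Pr(r^*>t)\le Cp\mu$, that is, $\Pr(r^*>t)\le C\varepsilon/t$. Since $r^*\le2K_n$, we obtain $Er^*\le C\varepsilon\log n$.

(3) *Translation.* Let $\Phi(b)=E\inf_{|z|\le K_n}\Lambda^b(z)$. By Lemma A2, recentering the ball at $b$ changes $\Phi(b)$ by $O(\varepsilon^2)$. Also $EB_n(b)=0$, and $B_n(b+\cdot)-B_n(b)$ is a threshold field with thresholds $G^b(x,z)=G(x,b+z)-G(x,b)$.

Take $|\tilde b-b|=\varepsilon$. Enlarge the mark to include a label in $\{b,\tilde b\}$, which selects $G^b$ or $G^{\tilde b}$. Put $\nu_t=P_X\otimes\{(1-t)\delta_b+t\delta_{\tilde b}\}$. By (8),

$$|\Phi(\tilde b)-\Phi(b)|\le\int_0^1\!\!\int|\chi_t(x,\tilde b)-\chi_t(x,b)|\,dP_X\,dt+C\varepsilon^2.$$

If $g_n$ is affine, B2(ii) shows that corresponding increments of $G^b$ and $G^{\tilde b}$ agree up to a factor $1+O(\varepsilon^2)$. So do the two values of $\chi_t$. By (9), the right side is at most $C\varepsilon^2$.

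Otherwise B2(iv) gives (10) for every $\nu_t$, because $m_n=m+o(\mu)$ and $\nabla_zG\to e$. The difference $G^b-G^{\tilde b}$ is $C\varepsilon^2$-Lipschitz in $z_{(1)}$. The integrand is then at most $C\varepsilon^{-2}\cdot\varepsilon\mu\cdot\varepsilon^2Er^*\le C\varepsilon^2\log n$.

Inequality (7) also holds for this $\Phi$ and for $\xi_n$. Choosing $\tilde b-b$ in the direction of $A(E\xi_n-b)$ proves the lemma. ■

Call a random function $V$ on $\mathcal U$ *$K$-local*, $K\ge1$, if $V(\tau)$ depends only on the points of $\Pi$ in

$$O_\tau:=\{|u-\pi_n(x,\tau)|\le K\varepsilon\}.$$

Put $J_n(V):=\eta^{-1}\int_{\mathcal U}(V-EV)\,d\tau$.

**Lemma A5:** If $V$ is $K$-local, then

$$E|J_n(V)|^2\le CK\int E|V|^2d\tau,\qquad\|J_n(1_RV)\|_{L_p}\le C_p\sqrt{K|R|}\,\sup|V|. \tag{11}$$

For bounded deterministic $\ell$ and $\xi_n=\xi_n(\cdot,\eta\ell(\cdot))$,

$$\|J_n(1_R(\xi_n-\xi_n^K))\|_{L_2}\le C/K,\qquad\|\eta^{-1}\xi_n\|_\alpha=O_P(1)\ \text{ for all }\alpha<1/2. \tag{12}$$

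Bounded subsets of $\mathbb B_{\alpha'}$ are relatively compact in $\mathbb B_\alpha$ when $\alpha<\alpha'$.

**Proof:** Split $J_n(V)$ into contributions $X_Q$ from cubes $Q$ of side $\varepsilon$. Each $X_Q$ depends on $\Pi$ only in a slightly wider slab. By (5), a point lies in at most $k=CK\varepsilon^{1-d_\tau}$ of these slabs. The restrictions of $\Pi$ to the atoms generated by the slabs are independent, and each enters at most $k$ of the $X_Q$.

Each nonconstant component of the Hoeffding decomposition therefore occurs in at most $k$ of the $X_Q$. Coordinatewise, this gives $Var\sum X_Q\le k\sum Var\,X_Q$. For such a family, Finner's (1992) inequality states that

$$Ee^{t\sum X_Q}\le\prod_Q(Ee^{ktX_Q})^{1/k}.$$

Now (11) follows from Cauchy–Schwarz, Hoeffding's lemma and $\sum_Q|R\cap Q|^2\le\varepsilon^{d_\tau}|R|$.

The difference $\xi_n^K-\xi_n^{K-1}$ is $CK$-local and bounded by $2K$. Apply (6) and (11), and interpolate between $L_2$ and $L_{2p}$. This gives

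$$\|J_n(1_R(\xi_n^K-\xi_n^{K-1}))\|_{L_p}\le C_pK^{-2}|R|^{1/2}.$$

Summing over $K$ proves the first part of (12), and also $\|J_n(1_R\xi_n)\|_{L_p}\le C_p|R|^{1/2}$.

Up to a null set, every interval is a disjoint union of dyadic intervals with at most two of each length. So $\|\cdot\|_\alpha$ is equivalent to the supremum over products of dyadic intervals. Over these boxes $\sum|R|^{p(1/2-\alpha)}<\infty$ for large $p$. Together with Lemma A4, this proves the second part of (12).

Only finitely many dyadic boxes exceed any given volume, which gives the compactness claim. ■

Let $H_k$ be the Hermite polynomials. An *elementary term of degree* $k\ge1$ is a variable $J_n(\beta H_k(\mathbb W_{n,\cdot}\phi))$. Here $\beta\in C_c^\infty(\mathcal U)$, and $\phi$ is bounded, has bounded support in $s$ and has unit $L_2$ norm. Define

$$\mathcal K\varphi(w):=\int_{\{\tau\in\mathcal U:\ \pi(x,\tau)=u\}}\varphi(\tau,x)\,|\nabla_\tau\pi|^{-1}d\sigma.$$

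By (5), Cauchy–Schwarz and the coarea formula, $\mathcal K$ is bounded from $L_2(d\tau\,dP_X)$ to $L_2(P)$. Note that $\kappa_R=-\mathcal K(1_{R\cap\mathcal S}\,mA^{-1}e)$.

**Lemma A6:** (a) An elementary term of degree one equals $\mathbb G_n^\Pi\mathcal K(\beta\int\phi\,ds)+o(1)$ in $L_2$.

(b) Under any of (C1)–(C3), finitely many elementary terms of degree at least two and finitely many $\mathbb G_n^\Pi\varphi$, $\varphi\in L_2(P)$, converge jointly to a Gaussian vector. The two groups are independent in the limit. Under (C3) the first group tends to zero.

**Proof:** (a) The term is $\mathbb G_n^\Pi$ applied to $\int\phi(s,x)p_n(u-\varepsilon s,x)\,ds$, where $p_n(\cdot,x)$ is the density of the image of $\beta\,d\tau$ under $\pi_n(x,\cdot)$. For a test function $\chi$, integration by parts and (5) give

$$\Big|\int\chi'(\pi_n)\beta\,d\tau\Big|=\Big|\int\chi(\pi_n)\operatorname{div}\big(\beta\nabla\pi_n/|\nabla\pi_n|^2\big)d\tau\Big|\le C\int|\chi|.$$

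So the $p_n$ are uniformly Lipschitz, and they are bounded by (5). They converge weakly, hence uniformly in $u$, to the corresponding density for $\pi$. Dominated convergence gives (a).

(b) By $L_2$ approximation we may take each $\varphi$ bounded. Consider a joint cumulant of $r\ge1$ elementary terms and $i$ variables $\mathbb G_n^\Pi\varphi$, with $r+i\ge2$. Form a table with a row of $k$ cells for each term of degree $k$, and a row of one cell for each $\varphi$.

Since $\sum_kt^kH_k(x)/k!=e^{tx-t^2/2}$ and $Var(\mathbb W_{n,\tau}\phi)=1$, the moment–cumulant formula expresses this cumulant as a sum over partitions of the table. The partitions connect all rows, have no singleton, and have no two-cell block within a row. Each block contributes the joint cumulant of its Poisson integrals, which is $nP$ of the product of their integrands.

A block of $l$ cells, $i'$ of which are $\varphi$-cells, thus contributes at most

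$$C\eta^{i'}\varepsilon^{l-2}\cdot\varepsilon^{-1}P\big(\textstyle\bigcap O_\tau\big),$$

where the intersection runs over the elementary rows it meets. Order the blocks so that each one after the first shares an elementary row with an earlier block, and integrate in reverse order. By (5), each new row gives a factor $C\varepsilon$, while $\varepsilon^{-1}P(O_\tau)\le C$.

A partition therefore contributes $O(\eta^{-r}\eta^i\varepsilon^{r-1})=O(\eta^{r+i-2})$. There is a further factor $\varepsilon$ if some block has three or more cells. So all cumulants of order three or more vanish in the limit, and only pairings contribute to covariances. In particular, terms of degree at least two are asymptotically uncorrelated with each $\mathbb G_n^\Pi\varphi$ and with terms of other degrees.

It remains to show convergence of the covariance of two terms of the same degree $k\ge2$. Up to $o(1)$, it equals

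$$k!\,\varepsilon^{-1}\iint\beta(\tau)\tilde\beta(\tilde\tau)\Big\{E\,c_X\Big(\frac{\pi_n(X,\tilde\tau)-\pi_n(X,\tau)}\varepsilon\Big)\Big\}^kd\tilde\tau\,d\tau. \tag{13}$$

Here $c_x(t)=\int\phi(s,x)\tilde\phi(s-t,x)\,ds$ is bounded, continuous and compactly supported.

*Case (C1).* Write the $k$th power as an expectation over independent $x_1,\dots,x_k$, and fix these and $\tau$. By (5), the normalized $\tilde\tau$-integral is bounded. Use a partition of unity with charts whose first coordinate is $\pi(x_1,\cdot)$, and set that coordinate equal to $\pi(x_1,\tau)+\varepsilon t$. With $t$ and the other coordinates fixed, the argument of each $c_{x_i}$ either diverges or converges to $t$ times a derivative. So (13) converges by dominated convergence.

*Case (C2).* Each $\pi_n(x,\cdot)$ is monotone, so only $|\tilde\tau-\tau|\le C\varepsilon$ contributes. Let $\mathbb W^t\phi:=\mathbb W[\phi(s-t\dot\pi(x,\tau),x)]$. Substituting $\tilde\tau=\tau+\varepsilon t$ gives the limit

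$$\int\beta\tilde\beta\int Cov\big(H_k(\mathbb W\phi),H_k(\mathbb W^t\tilde\phi)\big)\,dt\,d\tau. \tag{14}$$

*Case (C3).* Expression (13) is bounded by $C\varepsilon^{-3}E\varpi^2$, where $\varpi=\operatorname{Leb}\{\tau:W,\tilde W\in O_\tau\}$ for two independent observations. We have $\varpi\le C\varepsilon$ and $E\varpi\le C\varepsilon^2$.

Split $\varpi=\varpi_1+\varpi_2$ according to whether the sine of the angle between the two gradients is at least $\delta$. Where it is, the two functions $\pi_n$ can be completed to local coordinates, so $\varpi_1\le C_\delta\varepsilon^2$. For the other part, $E\varpi_2\le C\varepsilon^2\int\Pr(\text{sine}<\delta)\,d\tau$. Therefore

$$\varepsilon^{-3}E\varpi^2\le C_\delta\varepsilon+C\int\Pr(\text{sine}<\delta)\,d\tau.$$

Let $n\to\infty$ and then $\delta\to0$. ■

Define the first two Wiener chaos kernels of $\zeta_\tau$ by

$$E[\zeta_\tau\mathbb W\phi]=\langle k_1,\phi\rangle,\qquad E[\zeta_\tau(\mathbb W\phi\,\mathbb W\tilde\phi-\langle\phi,\tilde\phi\rangle)]=\langle k_2,\phi\otimes\tilde\phi\rangle.$$

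Fix $C_0\ge\sup|e|$. The variable $\zeta_\tau^K$ depends only on the noise in $|s|\le C_0K$. By (6), the $L_2$ mass of these kernels outside that range is $O(K^{-p})$ for every $p$.

**Lemma A7:** For almost all $x$ and $\tilde x$,

$$\int k_1\,ds=-mA^{-1}e,\qquad\iint s\,k_2\,ds\,d\tilde s=m\tilde m\,(e'A^{-1}\tilde e)\,A^{-1}e.$$

**Proof:** For bounded functions $\varphi_1,\varphi_2$ of $x$, let $\phi_1=\varphi_11\{|s|\le C_0K\}$ and $\phi_2=s\varphi_21\{|s|\le C_0K\}$. Shift the noise by $t_1\phi_1+t_2\phi_2$. On $|z|\le K$ this adds exactly $t_1b'z+\frac12t_2z'\tilde Az$ to the objective, where

$$b=E[m\varphi_1e],\qquad\tilde A=E[m\varphi_2ee'].$$

Let $\mu_K(t)$ be the mean of $\zeta^K_\tau$ after the shift. Lemma A3 and the tail bounds give, uniformly for small $t$ and for every $p$,

$$\mu_K(t)=-t_1(A+t_2\tilde A)^{-1}b+O(K^{-p}).$$

By the Cameron–Martin formula, the derivatives of $\mu_K$ up to order three are bounded by a fixed power of $K$. Take finite differences whose step is a sufficiently high power of $1/K$. This yields

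$$\partial_1\mu_K(0)\to-A^{-1}b,\qquad\partial_1\partial_2\mu_K(0)\to A^{-1}\tilde AA^{-1}b.$$

By Cameron–Martin and (6), these derivatives also equal $\langle k_1,\phi_1\rangle+o(1)$ and $\langle k_2,\phi_2\otimes\phi_1\rangle+o(1)$. Since $\varphi_1$ and $\varphi_2$ are arbitrary, the lemma follows. ■

PROOF OF THEOREM 3.2: (1) *The Poisson problem.* Fix $R$, $K$ and a bounded deterministic $\ell$, and write $\xi_n=\xi_n(\cdot,\eta\ell)$. Hermite polynomials span a dense subspace of Gaussian $L_2$. So there is a finite sum $V(\tau)=\sum_i\beta_i(\tau)H_{k_i}(\mathbb W\phi_i)$, with each $\phi_i$ supported in $|s|\le C_0K$, such that

$$\int E|V-1_{R\cap\mathcal S}\,\zeta^K_\tau|^2d\tau\le K^{-3}.$$

Let $V_n$ be the same sum with $\mathbb W_{n,\tau}$ in place of $\mathbb W$. Lemma A3, uniform integrability and (6) give $\limsup_n\int E|V_n-1_R\xi_n^K|^2d\tau\le CK^{-3}$. By Lemma A5,

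$$\limsup_n\|J_n(1_R\xi_n)-J_n(V_n)\|_{L_2}\le C/K. \tag{15}$$

The sum $V_n$ does not depend on $\ell$. With Lemma A4, this shows that $\eta^{-1}\{\xi_n(\cdot,\eta\ell)-\xi_n(\cdot,0)\}[R]\to\ell[R]$ in $L_2$. By (12) and the compact embedding,

$$\big\|\eta^{-1}\{\xi_n(\cdot,\eta\ell)-\xi_n(\cdot,0)\}-\ell\big\|_\alpha=o_P(1). \tag{16}$$

By Lemma A7 and Cauchy–Schwarz in $s$, the $s$-integral of the first chaos kernel of $V$ is within $C/K$ of $-1_{R\cap\mathcal S}\,mA^{-1}e$ in $L_2(d\tau\,dP_X)$. By Lemma A6(a), the degree-one part of $J_n(V_n)$ is then asymptotically within $C/K$ of $\mathbb G_n^\Pi\kappa_R$. Hence

$$N_n[R]:=\eta^{-1}\xi_n(\cdot,0)[R]-\mathbb G_n^\Pi\kappa_R$$

is asymptotically within $C/K$, in $L_2$, of a sum of elementary terms of degree at least two.

Apply Lemma A6(b) and let $K\to\infty$. The limiting covariances form a Cauchy sequence. So the finite-dimensional laws of $N_n$ converge to those of a centered Gaussian process $N$, jointly with and independently of the variables $\mathbb G_n^\Pi\varphi$. Under (C3), $N=0$.

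(2) *De-Poissonization.* The variables $\xi_n$ and $N_n$ depend only on the points in $\{\operatorname{dist}(y,q(x,\mathcal S))\le r_0/2\}$. By B2(ii), this set has probability less than one. Let $\mathcal O$ be any set containing it with $p=P(\mathcal O)<1$.

The law of the sample points in $\mathcal O$ has a density with respect to that of the Poisson points in $\mathcal O$. By the local limit theorem it equals, uniformly,

$$\frac{\Pr\{\mathrm{Poi}(n(1-p))=n-\Pi(\mathcal O)\}}{\Pr\{\mathrm{Poi}(n)=n\}}=(1-p)^{-1/2}\exp\Big\{-\frac{(\mathbb G_n^\Pi1_{\mathcal O})^2}{2(1-p)}\Big\}+o(1).$$

This density is bounded. So (16) and the second part of (12) hold when $\Pi$ is the sample.

The density is also asymptotically a bounded continuous function of $\mathbb G_n^\Pi1_{\mathcal O}$. So $N_n$ keeps its limit, and it remains asymptotically independent of $\mathbb G_n\varphi$ for $\varphi$ vanishing off $\mathcal O$. Since $P$ has no atoms we can let $p\uparrow1$, which extends this to every $\varphi\in L_2(P)$. From now on $\Pi$ is the sample.

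(3) *Passing to the GMM estimator.* By Theorem 3.1, $\widehat z:=\eta Z_n$ lies in the ball of radius $K_n$ for all $\tau$ with probability tending to one. Fix a small $\delta>0$. Since $L_n$ is asymptotically tight, there is a finite set of bounded deterministic functions with the following property. With probability at least $1-\delta$ for large $n$, some member $\ell$ satisfies $\sup|L_n-\ell|\le\delta^2$.

Put $b=\eta\ell$ and $\xi=\xi_n(\tau,b)$. Compare $\widehat z$ with a minimizing sequence of $\Lambda^b$ that tends to $\xi$. By (4) and B1(ii), outside a further event of vanishing probability, for all $\tau$,

$$\Lambda^b(\widehat z)\le\inf\Lambda^b+r,\qquad r:=C\delta^2(\eta|\widehat z-\xi|+\eta^2).$$

Let $\xi^{\pm i}=\xi_n(\tau,b\pm\delta\eta A^{-1}\iota_i)$, which minimizes $\Lambda^b(z)\mp\delta\eta z_i$. Then

$$\inf\Lambda^b-\delta\eta\,\xi_i^{+i}\le\inf_z\{\Lambda^b(z)-\delta\eta z_i\}\le\inf\Lambda^b+r-\delta\eta\,\widehat z_i.$$

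Together with the symmetric inequality, this gives

$$\xi_i^{-i}-r/(\delta\eta)\le\widehat z_i\le\xi_i^{+i}+r/(\delta\eta).$$

The same argument gives $\xi_i^{-i}\le\xi_i\le\xi_i^{+i}$. Let $\Omega_n=\sum_i(\xi_i^{+i}-\xi_i^{-i})\ge0$. We obtain $|\widehat z-\xi|\le\Omega_n+C\delta(|\widehat z-\xi|+\eta)$, and so for small $\delta$,

$$|\widehat z-\xi|\le2\Omega_n+C\delta\eta.$$

Apply (16) to the finitely many functions $\ell$ and $\ell\pm\delta A^{-1}\iota_i$. It gives $\|\eta^{-1}\Omega_n\|_\alpha\le C\delta+o_P(1)$, and it allows $\eta^{-1}\xi$ to be replaced by $\ell+\eta^{-1}\xi_n(\cdot,0)$. As $\delta$ is arbitrary,

$$\|Z_n-L_n-\eta^{-1}\xi_n(\cdot,0)\|_\alpha=o_P(1).$$

Step (2) and B1(iv) give the finite-dimensional limits. Tightness follows from (12), applied with some $\alpha'\in(\alpha,1/2)$, and the compact embedding. ■

PROOF OF THEOREM 3.3: (a) The variable $\zeta_\tau(t)$ is $\zeta_\tau$ evaluated at $\mathbb W^t$. By (14), limiting covariances of the approximating sums are given by the form

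$$\iint Cov\big(V_\tau(\mathbb W),\tilde V_\tau(\mathbb W^t)\big)\,dt\,d\tau.$$

For functionals of the noise in $|s|\le C_0K$, only $|t|\le CK$ contributes. On such functionals the form is bounded by $CK$ times the product of the $L_2$ norms.

By (6), the form extends through the absolutely convergent telescoping series for $\zeta_\tau^\perp$. Letting $K\to\infty$ in the approximation (15) gives $Cov(N[R],N[\tilde R])=\int_{R\cap\tilde R\cap\mathcal S}\Sigma\,d\tau$.

(b) By stationarity,

$$v'\Sigma v=\lim_{T\to\infty}T^{-1}Var\int_0^Tv'\zeta^\perp_\tau(t)\,dt.$$

Different chaoses are orthogonal, so this is at least the contribution of the second chaos. Put $k(t_1,t_2)=v'k_2(t_1\dot\pi,X,t_2\tilde{\dot\pi},\tilde X)$. That contribution is

$$\tfrac12E\Big[|\dot\pi\tilde{\dot\pi}|\int\Big(\int k(t+r,t)\,dt\Big)^2dr\Big].$$

If it vanishes, then $\iint(t_1-t_2)k\,dt_1dt_2=0$ almost surely. By Lemma A7 and the symmetry of $k_2$,

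$$m\tilde m\,(e'A^{-1}\tilde e)\,v'A^{-1}(e/\dot\pi-\tilde e/\tilde{\dot\pi})=0.$$

This is (2), because $e=f_\tau D$ and $\dot\pi=f_\tau\dot q$.

Conversely, assume (2), and change coordinates so that $A=I$. Put $\varrho=v'D/\dot q$. Consider the law of $(D,\varrho)$ on $\{mD\ne0\}$. By (2), two points of its support with different values of $\varrho$ have orthogonal values of $D$. Hence $\varrho$ takes finitely many values $\varrho_i$ on this event, and the corresponding vectors $D$ span orthogonal subspaces $E_i$.

The minimization now separates into problems on the $E_i$, with fields $B_i$ and minimizers $\zeta_i(t)$. If $\varrho_i=0$, then $v\perp E_i$. Otherwise let $w_i$ be the projection of $v/\varrho_i$ on $E_i$, so that $e'w_i=\dot\pi$ on the $i$th class. The function

$$F_i(t)=\min_{z\in E_i}\{\tfrac12|z-tw_i|^2+B_i(z)\}$$

is locally Lipschitz, and $F_i'(t)=-w_i'\zeta_i(t)$ almost everywhere. Moreover, $F_i(t)-B_i(tw_i)$ is stationary and square integrable. Therefore

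$$\int_0^Tv'\zeta_i(t)\,dt=-\varrho_iB_i(Tw_i)+O(1)\quad\text{in }L_2.$$

The leading term is linear in $\mathbb W$. So $\int_0^Tv'\zeta_\tau^\perp\,dt$ has bounded variance, and $v'\Sigma v=0$.

(c) Let $\chi$ be an independent standard normal variable, and put

$$Z'[R]=\mathbb G\kappa_R+\chi\,P\kappa_R+N[R].$$

Then $|Z_\infty[R]-Z'[R]|\le(\sup|L|+C|\chi|)|R|$. Each observation crosses the threshold at most once, so $Z'$ has independent increments. Also

$$E|Z'[R]|^2\ge P|\kappa_R|^2=\int_{R\cap\mathcal S}E\big[m^2|A^{-1}D|^2f_\tau/|\dot q|\big]\,d\tau.$$

By Lebesgue's differentiation theorem, there is $c>0$ such that, for every $k$, some $k$ disjoint intervals satisfy $E|Z'[R]|^2\ge c|R|$. The maximum of $|R|^{-1/2}|Z_\infty[R]|$ over these intervals diverges in probability as $k\to\infty$. Finite-dimensional convergence then gives $\|Z_n\|_{1/2}\to\infty$ in probability. The norms increase with $\alpha$, which completes the proof. ■

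PROOF OF COROLLARY 3.1: The argument is that of Politis and Romano (1994). By Theorem 3.2, $\sqrt{n_0}\|\widehat\theta-\theta_0\|_\alpha=o_P(1)$, so the subsample statistics may be centered at $\theta_0$. Their empirical distribution function is then a U-statistic with variance at most $n_0/n$. Its mean tends to the distribution function of $\|Z_\infty\|_\alpha$. That function is continuous and is also the limiting distribution function of $\|Z_n\|_\alpha$, which gives the stated coverage. ■

## References

[1] Banerjee, M., C. Durot and B. Sen (2019): "Divide and Conquer in Nonstandard Problems and the Super-Efficiency Phenomenon," *The Annals of Statistics*, 47, 720–757.

[2] Beirlant, J. and D. M. Mason (1995): "On the Asymptotic Normality of $L_p$-Norms of Empirical Functionals," *Mathematical Methods of Statistics*, 4, 1–19.

[3] Breuer, P. and P. Major (1983): "Central Limit Theorems for Non-Linear Functionals of Gaussian Fields," *Journal of Multivariate Analysis*, 13, 425–441.

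[4] Chen, X., O. Linton and I. Van Keilegom (2003): "Estimation of Semiparametric Models When the Criterion Function Is Not Smooth," *Econometrica*, 71, 1591–1608.

[5] Chernozhukov, V. and C. Hansen (2006): "Instrumental Quantile Regression Inference for Structural and Treatment Effect Models," *Journal of Econometrics*, 132, 491–525.

[6] Escanciano, J. C. and L. Zhu (2012): "Inferences in Semiparametric Partially Identified Models: An Empirical Process Approach," Working paper, Indiana University.

[7] Escanciano, J. C. and L. Zhu (2013): "Set Inferences and Sensitivity Analysis in Semiparametric Conditionally Identified Models," cemmap Working Paper CWP55/13.

[8] Finner, H. (1992): "A Generalization of Hölder's Inequality and Some Probability Inequalities," *The Annals of Probability*, 20, 1893–1901.

[9] Groeneboom, P., G. Hooghiemstra and H. P. Lopuhaä (1999): "Asymptotic Normality of the $L_1$ Error of the Grenander Estimator," *The Annals of Statistics*, 27, 1316–1347.

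[10] Hall, A. R. and A. Inoue (2003): "The Large Sample Behaviour of the Generalized Method of Moments Estimator in Misspecified Models," *Journal of Econometrics*, 114, 361–394.

[11] Hong, H. and J. Li (2023): "Rate-Adaptive Bootstrap for Possibly Misspecified GMM," *Econometric Theory*, published online.

[12] Kang, B., S. Lee and J. Song (2025): "Convergence Rates of GMM Estimators with Nonsmooth Moments under Misspecification," arXiv:2501.09540.

[13] Kim, J. and D. Pollard (1990): "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

[14] Last, G. and M. Penrose (2018): *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

[15] Pimentel, L. P. R. (2014): "On the Location of the Maximum of a Continuous Stochastic Process," *Journal of Applied Probability*, 51, 152–161.

[16] Politis, D. N. and J. P. Romano (1994): "Large Sample Confidence Regions Based on Subsamples under Minimal Assumptions," *The Annals of Statistics*, 22, 2031–2050.

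[17] Shi, C., W. Lu and R. Song (2018): "A Massive Data Framework for M-Estimators with Cubic-Rate," *Journal of the American Statistical Association*, 113, 1698–1709.

[18] van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer, New York.
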